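# MINIMAX LEARNING OF STOCHASTIC TEACHERS FROM CORRUPTED CHAIN-OF-THOUGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reasoning models sample their chains of thought (CoT), but the minimax theory of offline-corrupted CoT covers only deterministic teachers. We treat stochastic teachers from a class of size $N$, observed through a known token channel. Error is the fraction of tokens that must change to turn the learner's samples into the teacher's. Learnability depends on how much the teacher remembers about its own random choices. With bounded memory, maximum likelihood reaches any accuracy through any channel with linearly independent rows, and its sample size is bounded independently of the trace length $T$. On long traces it attains the noiseless minimax rate $\Theta(\log(N/\delta)/\epsilon^2)$. No mixing or stationarity is assumed. With slowly growing memory, denoising becomes impossible: under a symmetric channel with error rate $\alpha$, polynomially many traces cannot guarantee any fixed error below $\alpha$, the error of simply imitating the corrupted data. The transition occurs at $(\log\log T)^{1+o(1)}$ bits of memory. The upper bound follows from a reverse data-processing inequality: the Ornstein distance between two bounded-memory sources is at most the total variation between their corrupted outputs, plus a term that vanishes with $T$.

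## 1 INTRODUCTION

Chain-of-thought supervision is usually collected by sampling from a teacher model, and the recorded traces may contain errors. For deterministic teachers, Anonymous (2026) determined the cost of independent token corruption. A class of size $N$ needs $\Theta(\log(N/\delta)/(\epsilon(1-\rho_M^T)))$ traces, where $\rho_M<1$ measures the overlap between rows of the channel. Corruption therefore leaves no error floor, and its cost disappears on long traces.

That work lists stochastic teachers first among its open directions. Its argument compares two fixed strings position by position. A stochastic teacher produces a mixture of exponentially many strings, and two mixtures with distant supports can look alike after corruption. We ask:

*When can a teacher that samples its reasoning be recovered from corrupted traces, and does a long trace still compensate for the noise?*

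The relevant quantity is the number $S$ of states that the teacher uses to remember its earlier random choices. Dependence on the prompt and on the position is unrestricted, so every deterministic teacher has $S=1$.

**Contributions.**

- Without a memory bound, every channel has an error floor within a factor of 9 of the minimax error for decoding one token from one observation. Below the floor, $e^{\Omega(T)}$ traces are necessary. For symmetric channels the floor is exactly the corruption rate (Theorems 4.1 and 4.2).
- With $S$ states, maximum likelihood needs at most $(8/\epsilon^2+B/T)\log(N/\delta)$ traces, where $B=\exp(\widetilde O(S^2/\epsilon))$ for a fixed channel with linearly independent rows. The first term is necessary even for clean traces (Theorems 5.2 and 5.3).
- The size of $B$ is nearly optimal in two senses. It must be exponential in $1/\epsilon$ already for two states, and $\log\log B$ must be nearly linear in $\log S$. Consequently, the error attainable from polynomially many traces jumps from $0$ to the full corruption rate at $(\log\log T)^{1+o(1)}$ bits of memory (Corollary 5.4).
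- The main tool is a reverse data-processing inequality for arbitrary time-varying hidden Markov sources (Theorem 5.1). Its proof shows that whenever two such sources are $\epsilon$-far apart, reading $O(S/\epsilon)$ tokens detects this with an advantage that does not depend on $T$.

## 2 RELATED WORK

**Learning from CoT.** Joshi et al. (2025) introduced the autoregressive PAC model. Hanneke et al. (2026) and Li (2026) proved length-independent rates for clean deterministic traces. Clean stochastic traces are studied by Foster et al. (2024) and Doron-Arad et al. (2026). Sriraman et al. (2026) prove exponential lower bounds for imitation when corrupted actions affect later states. We use the offline channel of Anonymous (2026), together with that paper's likelihood and Assouad arguments. The new work lies in bounding the separation on which those arguments depend.

**Recovery through a known channel.** Population recovery learns a distribution on few strings from noisy samples (Wigderson & Yehudayoff, 2012; De et al., 2016). A two-state source can already have exponentially large support. Universal denoising estimates the clean version of an observed string (Weissman et al., 2005), whereas we estimate the clean law. Our error floor uses wiretap codes and soft covering (Wyner, 1975; Csiszár & Körner, 1978). To obtain it with little memory, we iterate secret sharing (Shamir, 1979) while controlling the distance lost at each level, in the spirit of Feldman (1976).

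**Sources with small memory.** For a fixed, stationary, finitely determined process, close marginals and close entropy imply small Ornstein distance (Ornstein, 1974). We need a bound that is uniform over nonstationary sources with arbitrarily slow mixing. Sharan et al. (2018) show that short windows suffice for average next-token prediction, which does not control the law of a whole rollout.

The closest precedent for our structural argument is the constant-query test of Newman (2002) for membership in a language with small-width branching programs. We follow its plan of induction on width, but must match probabilities as well as supports. Related questions appear in Goldreich & Ron (2022) and Bogdanov et al. (2022). We also draw on the decomposition of inhomogeneous chains (Blackwell, 1945), on pinning (Montanari, 2008; Raghavendra & Tan, 2012), and on the dimension counting behind identifiability of hidden Markov models (Blackwell & Koopmans, 1957).

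## 3 PROBLEM SETTING

**Notation.** The vocabulary $\Sigma$ is finite, with $|\Sigma|\ge2$. Logarithms are natural unless marked otherwise. We write $\mathrm{TV}$ for total variation, $\mathrm{BC}(P,Q)=\sum_z\sqrt{P(z)Q(z)}$ for the Bhattacharyya coefficient, and $\mathrm{MI}$ for mutual information. The marginal of $P$ on positions $J$ is $P_J$.

**Stochastic teachers.** A model $\pi$ assigns a law $P_{\pi,x}$ on $\Sigma^T$ to each prompt $x$. A law $P$ has *width at most $S$* if it can be generated with hidden states $H_0,\dots,H_T\in[S]$, where $(H_t,Y_t)$ is drawn given $H_{t-1}$ by a kernel that may depend on $t$. Equivalently,

$$P(y)=\nu\,W_1(y_1)\cdots W_T(y_T)\,\mathbf 1, \tag{1}$$

where $\nu$ is a probability row vector, the $S\times S$ matrices $W_t(y)$ are nonnegative, and each $W_t:=\sum_yW_t(y)$ is stochastic.

A model has width at most $S$, or $\log_2S$ *bits of memory*, if all its laws do. The kernels may depend arbitrarily on $x$. We write $S=\infty$ for no restriction.

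**Assumption 3.1** (Realizability). *The teacher $\pi^\star$ lies in a known class $\Pi$ of at most $N$ models, each of width at most $S$.*

**Corrupted feedback.** The learner receives $n$ independent pairs $(x,Z)$. The prompt has an unknown law $\rho$, the hidden trace is $Y\sim P_{\pi^\star,x}$, and the tokens $Z_t\sim M(Y_t,\cdot)$ are independent given $Y$. The channel $M$ is known and has a finite output alphabet. We write $\widetilde P$ for the law of $Z$ when $Y\sim P$. The *symmetric channel* with rate $\alpha\in(0,1-1/|\Sigma|)$ replaces a token, with probability $\alpha$, by a uniformly chosen different token.

**Risk and sample complexity.** Let $d_{\rm tok}$ be normalized Hamming distance. The Ornstein distance is

$$\bar d(P,Q):=\min_{Y\sim P,\;Y'\sim Q}\mathbb E\,d_{\rm tok}(Y,Y'),$$

where the minimum is over couplings. It is a metric and satisfies $\bar d\le\mathrm{TV}$. The risk of a model is

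$$\mathcal L(\pi):=\mathbb E_{x\sim\rho}\,\bar d(P_{\pi,x},P_{\pi^\star,x}).$$

For deterministic models this is the token risk of Anonymous (2026). Total variation would be too demanding a target. The uniform laws on even and on odd binary strings have width 2 and disjoint supports, yet a symmetric channel brings them to total variation $(1-2\alpha)^T$.

Let $n^\star(\epsilon,\delta;N,S,T)$ be the least $n$ such that every class in Assumption 3.1 has a learner achieving risk at most $\epsilon$ with probability at least $1-\delta$, for all $\rho$ and $\pi^\star$. Learners may be randomized and improper.

## 4 WARM-UP: TEACHERS WITH UNRESTRICTED MEMORY

Define the one-token decoding error

$$e_M:=\min_\phi\max_{a\in\Sigma}\Pr_{Z\sim M(a,\cdot)}\big(\phi(Z)\ne a\big),$$

where $\phi$ ranges over randomized decoders. A symmetric channel has $e_M=\alpha$. Set $\underline e_M:=e_M$ for symmetric channels and $\underline e_M:=e_M/9$ for all others.

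**Theorem 4.1** (Error floor). *For every $M$ and $0<\epsilon<\underline e_M$, there are $N_0$ and $c>0$ such that, for $N\ge N_0$, $\delta\le1/2$ and all large $T$,*

$$n^\star(\epsilon,\delta;N,\infty,T)\ge e^{cT}.$$

All our upper bounds use the maximum-likelihood estimator

$$\widehat\pi\in\arg\max_{\pi\in\Pi}\prod_{i=1}^n\widetilde P_{\pi,x_i}(Z_i). \tag{2}$$

**Theorem 4.2** (Learning above the floor). *Let $\epsilon>e_M$ and $n\ge2\log(N/\delta)/(\epsilon-e_M)^2$. Consider the model that samples from $\widetilde P_{\widehat\pi,x}$ and applies an optimal decoder $\phi$ to each token. Its risk is at most $\epsilon$ with probability at least $1-\delta$.*

**Remark 4.3.** For a symmetric channel the optimal decoder is the identity. With subexponentially many traces, no learner has a better worst-case limiting error than one that reproduces the corrupted data.

## 5 TEACHERS WITH BOUNDED MEMORY

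If the rows of $M$ are linearly dependent, two token distributions with disjoint supports have the same output law. Learning then fails already at $S=1$. We therefore assume linear independence in our upper bounds and set

$$\kappa_M:=\min_{M^-:\,MM^-=I}\ \max_z\sum_{a\in\Sigma}|M^-(z,a)|\ \ge1.$$

For a Huber channel $(1-\alpha)I+\alpha C$ with $\alpha<1/2$, the Neumann series gives $\kappa_M\le1/(1-2\alpha)$, whatever the vocabulary size.

### 5.1 SEPARATION AND UPPER BOUNDS

In each of the next two theorems,

$$B:=\exp\left(C\,\frac S\epsilon\Big(S\log\frac{2S}\epsilon+\log\kappa_M\Big)\right) \tag{3}$$

for a sufficiently large universal constant $C$.

**Theorem 5.1** (Reverse data processing). *Let $P,Q$ be laws on $\Sigma^T$ of width at most $S$, and let $\epsilon\in(0,1)$.*

(i) *For every $T$, if $\bar d(P,Q)>\epsilon$, then $\mathrm{TV}(\widetilde P,\widetilde Q)\ge1/B$.*

(ii) *If $T\ge B$, then $\bar d(P,Q)\le\mathrm{TV}(\widetilde P,\widetilde Q)+\epsilon$.*

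**Theorem 5.2** (PAC upper bound). *Under Assumption 3.1, for all $T$ and $\epsilon,\delta\in(0,1)$, the estimator (2) has risk at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge\Big(\frac8{\epsilon^2}+\frac BT\Big)\log\frac N\delta .$$

The proof of Theorem 5.1 has three steps.

1. The distance between two sources is visible on $(2S/\epsilon)^{O(S)}$ clean positions. The hidden chain may evolve on many time scales, and we handle these by induction on the number of its singular values that remain near one.
2. Inverting the channel on that many positions would be too costly. A dimension argument reduces the number to $O(S/\epsilon)$.
3. Conditioning on corrupted tokens preserves width. We can therefore repeat the resulting weak test within a single trace, until the two sources are either told apart or conditionally close.

### 5.2 LOWER BOUNDS AND THE MEMORY THRESHOLD

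**Theorem 5.3** (Lower bounds). *Write $n^\star=n^\star(\epsilon,\delta;N,S,T)$. In (i) and (ii), assume $N,S\ge2$, $\epsilon\le1/32$ and $\delta\le1/16$; the constant $c>0$ is universal.*

(i) *For every channel, including the noiseless one, $n^\star\ge c\,\epsilon^{-2}\log(N/\delta)$.*

(ii) *For a binary symmetric channel and $T\ge1/\epsilon$,*

$$n^\star\ge c\,\frac{(1-2\alpha)^{-1/(32\epsilon)}}T\log\frac N\delta .$$

(iii) *For every $M$ and $0<\epsilon<\underline e_M$, there are $N_0,S_0$ and $c'>0$ such that, for $N\ge N_0$, $\delta\le1/2$ and $T\ge S\ge S_0$,*

$$n^\star\ge\frac1T\exp\big(S^{c'/\log\log S}\big).$$

**Corollary 5.4** (Memory threshold). *Fix a symmetric channel with rate $\alpha$. Let $\delta\le1/16$, and let teachers have $m=\log_2S\ge1$ bits of memory. The following hold for all large $T$.*

(i) *Fix $\zeta>0$ and $\epsilon\le1/32$. If $m\le(\frac12-\zeta)\log_2\log T$ and $N\ge2$, then $n^\star=\Theta(\epsilon^{-2}\log(N/\delta))$, with universal constants.*

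(ii) *Fix $\epsilon<\alpha$. There are $C'$ and $N_0$ such that, if $m\ge C'\log\log T\cdot\log\log\log T$ and $N\ge N_0$, then $n^\star\ge T^{\log T}$.*

**Remark 5.5** (Trace length). Channel redundancy survives for bounded memory, but it acts slowly. For deterministic teachers, the noise penalty disappears once $T$ is of order $1/(1-\rho_M)$, at every accuracy. One bit of memory makes the required length exponential in $1/\epsilon$. For fixed $S\ge2$ and a fixed binary symmetric channel, the best error attainable from polynomially many traces lies between $\Omega(1/\log T)$ and $O(\log\log T/\log T)$.

## 6 CONCLUSION

Long corrupted traces from a bounded-memory teacher give the same minimax rate as clean traces. A teacher that remembers somewhat more than $\log\log T$ bits about its own choices can make denoising from polynomially many traces impossible. The absence of an error floor in the deterministic theory thus comes from limited memory, and we have located the limit up to a factor of order $\log\log\log T$.

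## A DISCUSSION AND FUTURE DIRECTIONS

**Remaining gaps.** For fixed $S$, the upper and lower bounds on $\log B$ differ by a factor of order $\log(1/\epsilon)$. For fixed $\epsilon$, the bounds on $\log\log B$ differ by a factor of order $\log\log S$. For nonsymmetric channels, the floor is determined only within a factor of 9.

**Unknown channels.** Some knowledge of the channel is necessary. As Anonymous (2026) observes, a teacher's own randomness can mimic corruption exactly, and this happens already at width one.

## B PROOFS FOR SECTION 4

### B.1 Auxiliary facts

We use Pinsker's inequality, the bound $\mathrm{TV}^2\le1-\mathrm{BC}^2\le2(1-\mathrm{BC})$, and multiplicativity of $\mathrm{BC}$ over products.

**Lemma B.1.** *With probability at least $1-\delta$,*

$$\mathbb E_x\mathrm{TV}(\widetilde P_{\widehat\pi,x},\widetilde P_{\pi^\star,x})\le\sqrt{2\log(N/\delta)/n}.$$

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\pi$ has likelihood at least that of $\pi^\star$ with probability at most

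$$(\mathbb E_x\mathrm{BC})^n\le\exp\big(-n(\mathbb E_x\mathrm{TV})^2/2\big).$$

Take a union bound over $\Pi$. □

**Lemma B.2** (Soft covering; Wyner, 1975; exponential form in Cuff, 2013). *Let $(U,Z)$ take finitely many values, and let $R>\mathrm{MI}(U;Z)$. Draw a codebook of $\lceil e^{R\ell}\rceil$ words of length $\ell$, with all entries independent copies of $U$. Pass a uniformly chosen codeword through the memoryless channel $U\to Z$. The expected total variation between the output law and the $\ell$-fold product law of $Z$ is $e^{-\Omega(\ell)}$.*

**Lemma B.3.** *Suppose the corrupted versions of $4N_1$ laws are pairwise within $\eta$ in total variation, and no law is within $\bar d$-distance $\epsilon$ of $N_1$ of the clean laws. Then learning this one-prompt class with $\delta\le1/2$ requires $n\ge1/(4\eta)$.*

*Proof.* Give the learner samples from the first law. Its output is within $\epsilon$ of a uniformly chosen member with probability at most $1/4$. Using that member's samples changes this probability by at most $n\eta$. Hence $1/2\le1/4+n\eta$. □

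### B.2 Proof of Theorem 4.1

The following family will also be used for Theorem 5.3(iii).

**Lemma B.4.** *Let $0<\epsilon<\underline e_M$. There are constants $\epsilon'>\epsilon$, $N_1$, and $K,c>0$ such that, for every large $\ell$, there exist laws $A_1,\dots,A_\ell$ on $\Sigma^\ell$ and functions $f_1,\dots,f_\ell\le K$, each 1-Lipschitz for $d_{\rm tok}$, with the following properties:*

(a) *$\|\widetilde A_i-\widetilde A_{i'}\|_1\le e^{-c\ell}$ for all $i,i'$;*

(b) *$\mathbb E_{A_i}f_i\ge\epsilon'$ for all $i$;*

(c) *the average of $f_i$ over any $N_1$ distinct indices is everywhere at most $0$.*

*Proof.* **A one-token score.** We first find a Markov chain $U\to Y\to Z$, whose second step is $M$, and a finite function $\psi$ such that

$$\mathbb E\,e^{\psi(U,y)}=1,\qquad|\psi(u,y)-\psi(u,y')|\le\Lambda\qquad\text{for all }u,y,y',$$

and

$$g:=\mathbb E\,\psi(U,Y)-\mathrm{MI}(U;Z)-\Lambda\epsilon>0 .$$

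For a symmetric channel, take $U=Y$ uniform, $\psi(u,y)=\log(|\Sigma|M(u,y))$ and $\Lambda=\log((1-\alpha)(|\Sigma|-1)/\alpha)$. Then $\mathrm{MI}(U;Z)=\mathbb E\,\psi(U,Y)-\alpha\Lambda$, so $g=(\alpha-\epsilon)\Lambda>0$.

For a general channel, the minimax theorem gives a law for $Y$ under which every decoder errs with probability at least $e_M$. Let $Y'$ be an independent copy of $Y$ given $Z$. Then $\Pr(Y\ne Y')\ge e_M$. Averaging over random signs yields $s:\Sigma\to\{\pm1\}$ with

$$\mathbb E\operatorname{Var}(s(Y)\mid Z)=2\Pr(s(Y)\ne s(Y'))\ge e_M .$$

Let $U\in\{\pm1\}$ equal $s(Y)$ with probability $3/4$. Set $\psi(u,y)=\log(\Pr(u\mid y)/\Pr(u))$ and $\Lambda=\log3$. By Pinsker's inequality,

$$\mathbb E\,\psi(U,Y)-\mathrm{MI}(U;Z)=\mathrm{MI}(U;Y\mid Z)\ge\tfrac18\,\mathbb E\operatorname{Var}(s(Y)\mid Z)\ge e_M/8 .$$

Since $8\log3<9$, again $g>0$.

**The codes.** Put $R=\mathrm{MI}(U;Z)+g/8$ and draw $\ell$ independent codebooks $\mathcal C_i$ as in Lemma B.2. Let $A_i$ be the law of a uniform word of $\mathcal C_i$ passed through $U\to Y$. Define

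$$F_i(y):=\max_{u\in\mathcal C_i}\frac1\ell\sum_t\psi(u_t,y_t).$$

This function is $\Lambda$-Lipschitz. With probability tending to one, three things hold.

First, (a) holds, by Lemma B.2, Markov's inequality and a union bound.

Second, $\mathbb E_{A_i}F_i\ge\mathbb E\,\psi(U,Y)-g/8$ for all $i$. To see this, bound the maximum below by the score of the transmitted word, and apply Hoeffding's inequality to the codebook entries.

Third, no $y$ satisfies $F_i(y)>R+g/8$ for $b:=\lceil8\log|\Sigma|/g\rceil+1$ different indices. For fixed $i$ and $y$, Markov's inequality and $\mathbb E\,e^{\psi(U,y_t)}=1$ bound the probability by $2e^{-g\ell/8}$. The codebooks are independent, so the total failure probability is at most $|\Sigma|^\ell(2\ell)^be^{-bg\ell/8}\to0$.

Fix such codebooks and put $N_1=\lceil8b\max|\psi|/g\rceil$. An average of $N_1$ distinct $F_i$ is everywhere at most $R+g/4$. The functions $f_i=(F_i-R-g/4)/\Lambda$ are bounded independently of $\ell$ and satisfy (b) and (c), with $\epsilon'=\epsilon+g/(2\Lambda)$. □

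To prove Theorem 4.1, take $\ell=T$ and use $N_0=4N_1$ of these laws. If $\bar d(\widehat P,A_i)\le\epsilon$, then $\mathbb E_{\widehat P}f_i\ge\epsilon'-\epsilon>0$. By (c), this cannot hold for $N_1$ indices. Lemma B.3 and (a) give the result. □

### B.3 Proof of Theorem 4.2

Decoding a sample of $\widetilde P_{\pi^\star,x}$ token by token gives a law within $\bar d$-distance $e_M$ of $P_{\pi^\star,x}$. Replacing $\pi^\star$ by $\widehat\pi$ moves the decoded law by at most $\mathrm{TV}(\widetilde P_{\widehat\pi,x},\widetilde P_{\pi^\star,x})$. Apply Lemma B.1. □

## C PROOFS FOR SECTION 5

We will use two closure properties: width does not increase under taking marginals, or under conditioning on the corrupted tokens at a set of positions.

Indeed, either operation gives a law proportional to $\nu V_1(y_1)\cdots V_{T'}(y_{T'})\beta$ with nonnegative factors of the same dimension. To restore the form (1), put $\beta_{T'}=\beta$ and $\beta_{t-1}=\sum_yV_t(y)\beta_t$. Multiply entry $(h,h')$ of $V_t(y)$ by $\beta_t(h')/\beta_{t-1}(h)$, and reweight $\nu$ by $\beta_0$. Rows with zero denominator are never reached and can be set arbitrarily.

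### C.1 Boundedly many clean positions suffice

**Proposition C.1.** *Let $P,Q$ have width at most $S$, and let $\eta\in(0,1)$. There is a set $J$ of at most $(2S/\eta)^{C_1S}$ positions, with $C_1$ universal, such that*

$$\bar d(P,Q)\le2\eta+\mathrm{TV}(P_J,Q_J).$$

We prove a simulation statement for a single source with $D\ge2$ states. For an interval $I=(a,b]$, write $\sigma_I=(H_a,H_b)$.

On pairs consisting of a label and a string, use the cost

$$\max\{\mathbf 1\{\sigma\ne\sigma'\},\ d_{\rm tok}(y,y')\}.$$

Let $\mathsf d$ be the corresponding transport metric on laws. If two laws have the same label marginal, an optimal coupling can be chosen with equal labels. This is because the parts coupled with unequal labels again have the same label marginal, and recoupling them costs at most one per unit mass.

Call $I$ *$(L,\eta)$-simulable* if there are $J\subseteq I$ with $|J|\le L$ and a randomized map $\Phi:\Sigma^J\to\Sigma^I$ such that

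$$\mathsf d\big((\sigma_I,Y_I),\,(\sigma_I,\Phi(Y_J))\big)\le\eta .$$

The map $\Phi$ sees only $Y_J$. Single positions are $(1,0)$-simulable, and empty intervals are $(0,0)$-simulable by convention.

**Lemma C.2** (Concatenation). *Let $I_1,\dots,I_k$ be disjoint $(L,\eta)$-simulable subintervals of $I$, with witnesses $(J_i,\Phi_i)$. Suppose they leave a fraction $\lambda$ of $I$ uncovered. Let $Y'$ equal $\Phi_i(Y_{J_i})$ on $I_i$, using independent randomness, and a fixed token elsewhere. Then*

$$\mathsf d\big((\sigma_I,Y_I),(\sigma_I,Y')\big)\le\eta+\lambda .$$

*In particular, if $\lambda=0$, then $I$ is $(kL,\eta)$-simulable.*

*Proof.* Condition on the states at the endpoints of $I$ and of all the $I_i$. The strings $Y_{I_i}$ are then independent, and the law of each depends only on $\sigma_{I_i}$. The same is true of the strings $\Phi_i(Y_{J_i})$. Use an optimal coupling with equal labels on each $I_i$, and pay at most $\lambda$ on the rest. □

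**Lemma C.3.** *Every interval is $((D/\eta)^{C_2D},\eta)$-simulable, with $C_2$ universal.*

*Proof.* Set

$$p=\Big\lceil\frac{3D}\eta\Big\rceil,\quad r=1+\lceil p^2\log D\rceil,\quad\xi=\frac1{p(r+2)},\quad\theta=\frac{\xi^2}D,\quad w=\Big\lceil\frac{D+1}\theta\log\frac1\theta\Big\rceil .$$

Let $E_{a,b}:L^2(H_b)\to L^2(H_a)$ be conditional expectation. It is a contraction, and $E_{a,c}=E_{a,b}E_{b,c}$. Write its singular values as $1=s_1\ge s_2\ge\cdots$, padded with zeros, so that $s_{D+1}=0$.

We need two standard facts. Multiplying by a contraction does not increase any singular value. The product $s_1\cdots s_j$ is submultiplicative, because it is the norm of the $j$th exterior power.

Say that $(a,b]$ has *level $j$* if it is empty or $s_j(E_{a,b})\ge1-\theta$. We prove by downward induction that every interval of level $j$ is $(L_j,\eta_j)$-simulable, where

$$L_{D+1}=0,\qquad L_j=rpw(L_{j+1}+1),\qquad\eta_j=3(D+1-j)/p .$$

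This suffices, since every interval has level 1, $\eta_1\le\eta$, and $L_1\le(rpw+1)^D$. The base case holds because only empty intervals have level $D+1$. Now let $I=(a,b]$ be nonempty and of level $j\le D$.

**Step 1: Cutting the interval.** Partition $I$ from left to right into *pieces*. A piece $(u,v]$ ends at the first $v>u$ with $s_{j+1}(E_{u,v})<1-\theta$, or at $b$ if there is no such $v\le b$. Then $(u,v-1]$ has level $j+1$. By induction and Lemma C.2, each piece is $(L_{j+1}+1,\eta_{j+1})$-simulable.

Group the pieces into consecutive runs of $w$, allowing the last run to be shorter. For some residue modulo $p$, the runs with that index cover at most a $1/p$ fraction of $I$. Declare these runs to be *gaps*, except that the last run is never a gap.

The remaining stretches are *blocks* $I_1,\dots,I_k$. The last block ends at $b$, and each block has at most $pw$ pieces. Each block is therefore $(pw(L_{j+1}+1),\eta_{j+1})$-simulable. Fix witnesses $(J_i,\Phi_i)$.

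**Step 2: Mixing across a gap, given $H_a$.** A gap $(u,v]$ consists of $w$ pieces, each with $s_{j+1}<1-\theta$. Hence

$$s_{j+1}(E_{u,v})^{j+1}\le(s_1\cdots s_{j+1})(E_{u,v})\le(1-\theta)^w\le\theta^{D+1}.$$

So $s_{j+1}(E_{u,v})\le\theta$, and the Hilbert–Schmidt norm satisfies $\|E_{u,v}\|_{\rm HS}^2\le j+D\theta^2$. On the other hand, $s_j(E_{a,v})\ge s_j(E_{a,b})\ge1-\theta$, so $\|E_{a,v}\|_{\rm HS}^2\ge j-2D\theta$.

By the Markov property, $\Pr(H_v=h\mid H_a)$ is the conditional expectation of $\Pr(H_v=h\mid H_u)$ given $H_a$. Evaluating both norms on normalized indicators and using Pythagoras gives

$$\sum_h\frac{\mathbb E\big[(\Pr(H_v=h\mid H_u)-\Pr(H_v=h\mid H_a))^2\big]}{\Pr(H_v=h)}=\|E_{u,v}\|_{\rm HS}^2-\|E_{a,v}\|_{\rm HS}^2\le3D\theta,$$

where $h$ ranges over the support of $H_v$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(H_v\mid H_u),\,\mathrm{law}(H_v\mid H_a)\big)\le\xi . \tag{4}$$

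Let $G_i$ consist of all tokens and states of block $i$, including both endpoint states. Let $\mathbb P$ be the true law of $(H_a,G_1,\dots,G_k)$. Let $\mathbb P'$ have the same marginals $(H_a,G_i)$, but make the $G_i$ independent given $H_a$.

Couple these laws with the same $H_a$, one block at a time, using a maximal coupling at each step. The first blocks agree. For a later block with preceding gap $(u,v]$, the entry state given the history has law $\mathrm{law}(H_v\mid H_u)$ under $\mathbb P$ and $\mathrm{law}(H_v\mid H_a)$ under $\mathbb P'$. Given its entry state, the block has the same law in both cases. By (4),

$$\Pr(G_i\ne G_i')\le\xi\qquad\text{for every }i. \tag{5}$$

**Step 3: Pinning a few blocks.** Put $O_i=Y_{J_i}$ and work under $\mathbb P'$. Start with $\mathcal R=\{k\}$. While some $i$ has $\mathrm{MI}(H_a;O_i\mid O_{\mathcal R})>p^{-2}$, add it to $\mathcal R$. The entropy of $H_a$ is at most $\log D$, so the procedure stops with $|\mathcal R|\le r$.

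For $i\notin\mathcal R$, conditional independence and Pinsker's inequality give

$$\mathbb E'\,\mathrm{TV}\big(\mathbb P'(O_i\mid H_a),\,\mathbb P'(O_i\mid O_{\mathcal R})\big)\le1/p . \tag{6}$$

The simulator reads $O_{\mathcal R}$, which comprises at most $L_j$ tokens. It sets $\widehat O_i=O_i$ for $i\in\mathcal R$. It draws the other $\widehat O_i$ independently from $\mathbb P'(O_i\mid O_{\mathcal R})$, using an arbitrary law when the conditioning event is null. Its output is $\Psi(\widehat O)$, where $\Psi(o)$ equals $\Phi_i(o_i)$ on block $i$ and a fixed token on the gaps.

**Step 4: The error.** We pass from $(\sigma_I,Y_I)$ to $(\sigma_I,\Psi(\widehat O))$ in four moves.

- Under $\mathbb P$, replacing $Y_I$ by $\Psi(O)$ costs at most $\eta_{j+1}+1/p$, by Lemma C.2.
- Changing $\mathbb P$ to $\mathbb P'$ costs at most $2\xi$, by (5). The label is determined by $(H_a,G_k)$, so it differs with probability at most $\xi$. The expected fraction of positions in mismatched blocks is also at most $\xi$.
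- Under $\mathbb P'$, replacing $O$ by $\widehat O$ costs at most $1/p$. Condition on $(H_a,G_{\mathcal R})$, which fixes the label. The remaining coordinates of $O$ are independent, as are those of $\widehat O$. Couple them one by one and use (6).
- Changing $\mathbb P'$ back to $\mathbb P$ costs at most $r\xi$, by (5), because the label and the output now depend only on $(H_a,G_{\mathcal R})$ and fresh randomness.

The total is at most $\eta_{j+1}+2/p+(r+2)\xi=\eta_j$. □

*Proof of Proposition C.1.* Represent $(P+Q)/2$ on the disjoint union of the two state spaces. Then $D=2S$, and $H_0$ determines which source is used. Apply Lemma C.3 to $(0,T]$ and choose a coupling with equal labels. This gives one pair $(J,\Phi)$ with

$$\tfrac12\bar d(P,\Phi P_J)+\tfrac12\bar d(Q,\Phi Q_J)\le\eta .$$

Since $\bar d(\Phi P_J,\Phi Q_J)\le\mathrm{TV}(P_J,Q_J)$, the triangle inequality finishes the proof. □

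### C.2 Reducing the number of positions

A *$k$-reader* is a deterministic procedure that adaptively inspects at most $k$ positions, in increasing order. Its transcript lists the positions and the tokens seen. Let $\mathrm{TV}_k(P,Q)$ be the largest total variation between the transcript laws of a $k$-reader under $P$ and $Q$.

**Lemma C.4.** *Let $P,Q$ have width at most $S$, and let $0<\gamma\le1/2$. If $\mathrm{TV}_k(P,Q)\le\gamma^k$, there is a set $F\subseteq[T]$ omitting at most $2ST/k$ positions such that*

$$\mathrm{TV}(P_J,Q_J)\le(1+4\gamma)^{|J|+1}-1\qquad\text{for every }J\subseteq F .$$

*Proof.* Use the disjoint union of the state spaces, with $D=2S$ and matrices $W_t(y)$. A row vector $u\in\mathbb R^D$ placed at time $s$ induces, by linearity, a signed law for the later tokens. That law has $\ell^1$ norm at most $\|u\|_1$. For $t>s$, put

$$u^{t,y}:=uW_{s+1}\cdots W_{t-1}W_t(y),\qquad\text{so that}\qquad\sum_y\|u^{t,y}\|_1\le\|u\|_1 .$$

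Define seminorms by $\|u\|_{s,0}=|u\mathbf 1|$ and

$$\|u\|_{s,j}=\max\Big\{|u\mathbf 1|,\ \max_{s<t\le T}\sum_y\|u^{t,y}\|_{t,j-1}\Big\}. \tag{7}$$

Thus $\|u\|_{s,j}$ is the largest $\ell^1$ norm of the signed transcript law of a $j$-reader starting after time $s$. It is nondecreasing in $j$. The vector $u_0=\frac12(\nu_P,-\nu_Q)$ satisfies $\|u_0\|_1=1$ and $\|u_0\|_{0,k}=\mathrm{TV}_k(P,Q)$.

**Choosing $F$.** Let $d(t,j)$ be the largest dimension of a subspace on which $\|u\|_{t,j}\le\gamma^j\|u\|_1$. For each $t$, this integer is nonincreasing in $j$, so it drops at most $D$ times. Hence, for some $j\in[k]$, at most $DT/k$ positions $t$ have $d(t,j)<d(t,j-1)$. Fix this $j$, and let $F$ contain all other positions.

Call $u$ *hidden at time $s$* if $\|u\|_{s,j}\le\gamma^j\|u\|_1$. By hypothesis, $u_0$ is hidden at time 0. For $t\in F$, fix a subspace $\mathcal N_t$ of dimension $d(t,j)$ consisting of vectors hidden at time $t$.

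**Reading a position in $F$ nearly preserves hiddenness.** We claim that, for $t\in F$ and every $v$,

$$\operatorname{dist}_1(v,\mathcal N_t)\le2\gamma^{1-j}\|v\|_{t,j-1}+2\gamma\|v\|_1 . \tag{8}$$

Assume $v\notin\mathcal N_t$. The space $\mathcal N_t+\mathbb Rv$ has dimension greater than $d(t,j-1)$, so it contains a vector $e$ with $\|e\|_{t,j-1}>\gamma^{j-1}\|e\|_1$. Such a vector is not in $\mathcal N_t$. After scaling, $e=v-h$ with $h\in\mathcal N_t$. Then

$$\gamma^{j-1}\|e\|_1<\|v\|_{t,j-1}+\gamma^j\|h\|_1\le\|v\|_{t,j-1}+\gamma^j\big(\|v\|_1+\|e\|_1\big).$$

Rearranging and using $\gamma\le1/2$ proves (8).

Now let $u$ be hidden at time $s$, and let $t\in F$ with $t>s$. By (7) and (8), we can write $u^{t,y}=h_y+e_y$ with $h_y\in\mathcal N_t$ and

$$\sum_y\|e_y\|_1\le4\gamma\|u\|_1,\qquad\sum_y\|h_y\|_1\le(1+4\gamma)\|u\|_1 . \tag{9}$$

**Reading many positions.** Put $a_i=(1+4\gamma)^{i+1}-1$. We show by induction on $|J|$ that, if $u$ is hidden at time $s$ and $J\subseteq F\cap(s,T]$, the signed law of $Y_J$ has norm at most $a_{|J|}\|u\|_1$.

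For $J=\varnothing$, use $|u\mathbf 1|\le\gamma\|u\|_1$. Otherwise, apply (9) at $t=\min J$, and apply the induction hypothesis to each $h_y$. The norm is at most

$$\big(4\gamma+(1+4\gamma)a_{|J|-1}\big)\|u\|_1=a_{|J|}\|u\|_1 .$$

Taking $u=u_0$ proves the lemma. □

**Proposition C.5.** *Let $P,Q$ have width at most $S$ and $\bar d(P,Q)>\epsilon$. Put $k=\lceil6S/\epsilon\rceil$. For a universal constant $C_3$,*

$$\mathrm{TV}_k(\widetilde P,\widetilde Q)\ge\Delta:=\left(\frac{(\epsilon/2S)^{C_3S}}{\kappa_M}\right)^k .$$

*Proof.* Let $L=(12S/\epsilon)^{C_1S}$ and $\gamma=\epsilon/(24(L+1))$. Suppose that $\mathrm{TV}_k(P,Q)\le\gamma^k$. Lemma C.4 gives a set $F$ omitting at most $\epsilon T/3$ positions, such that all $J\subseteq F$ with $|J|\le L$ satisfy

$$\mathrm{TV}(P_J,Q_J)\le e^{\epsilon/6}-1\le\epsilon/3 .$$

Apply Proposition C.1 to $P_F,Q_F$ with $\eta=\epsilon/6$. It gives $\bar d(P_F,Q_F)\le2\epsilon/3$. Extending this coupling to all positions gives $\bar d(P,Q)\le\epsilon$, a contradiction. Hence $\mathrm{TV}_k(P,Q)>\gamma^k$.

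The corrupted source has matrices $\widetilde W_t(z)=\sum_yM(y,z)W_t(y)$. Their sum is still $W_t$. For an optimal right inverse $M^-$,

$$W_t(y)=\sum_zM^-(z,y)\,\widetilde W_t(z).$$

Let $\widetilde u^{t,z}$ be the corrupted analogue of $u^{t,y}$. Every seminorm then satisfies $\sum_y\|u^{t,y}\|\le\kappa_M\sum_z\|\widetilde u^{t,z}\|$. Induction in (7) gives $\mathrm{TV}_k(P,Q)\le\kappa_M^k\,\mathrm{TV}_k(\widetilde P,\widetilde Q)$. Finally, $\gamma\ge(\epsilon/2S)^{C_3S}$ for large enough $C_3$. □

### C.3 Proof of Theorem 5.1

Part (i) follows from Proposition C.5, because $\mathrm{TV}\ge\mathrm{TV}_k$.

For (ii), take $k,\Delta$ from that proposition. Put $r=\lceil2\Delta^{-2}\log(1/\epsilon)\rceil$, and suppose $T\ge kr/\epsilon$. We inspect one corrupted trace in at most $r$ rounds.

Before a round, let $\tau$ be the transcript so far. Let $P^\tau,Q^\tau$ be the conditional laws of the clean tokens at the unread positions. The procedure is deterministic, so obtaining $\tau$ is exactly the event that specified corrupted tokens have specified values. Thus $P^\tau,Q^\tau$ have width at most $S$, and the unread corrupted tokens are still generated from them by $M$.

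Stop if $\tau$ is impossible under either source. Stop also if $\bar d(P^\tau,Q^\tau)\le\epsilon$, and in that case call $\tau$ *settled*. Otherwise, run on the unread corrupted tokens the $k$-reader that Proposition C.5 supplies for $P^\tau,Q^\tau$.

In every round performed, the two conditional laws of the new transcript have Bhattacharyya coefficient at most $\sqrt{1-\Delta^2}$. By induction, the transcripts that complete all $r$ rounds satisfy

$$\sum_\tau\min\{\widetilde P(\tau),\widetilde Q(\tau)\}\le\sum_\tau\sqrt{\widetilde P(\tau)\widetilde Q(\tau)}\le(1-\Delta^2)^{r/2}\le\epsilon .$$

Couple the two final transcripts maximally. They differ with probability at most $\mathrm{TV}(\widetilde P,\widetilde Q)$. They are equal but unsettled with probability at most $\epsilon$. When they are equal and settled, couple the unread clean tokens optimally. In all cases, complete the clean traces according to their conditional laws.

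At most $kr\le\epsilon T$ positions were read. Therefore

$$\bar d(P,Q)\le\mathrm{TV}(\widetilde P,\widetilde Q)+3\epsilon .$$

Replace $\epsilon$ by $\epsilon/3$. The resulting condition on $T$ follows from $T\ge B$ when the constant in (3) is large enough. □

### C.4 Proof of Theorem 5.2

Let $B_0$ be the quantity in Theorem 5.1 at accuracy $\epsilon/2$. Since $\bar d\le1$, that theorem gives

$$\bar d(P,Q)\le\frac\epsilon2+\lambda\,\mathrm{TV}(\widetilde P,\widetilde Q),\qquad\lambda=\begin{cases}1,&T\ge B_0,\\B_0,&T<B_0.\end{cases}$$

Average over prompts and apply Lemma B.1. It suffices to have $n\ge8\lambda^2\epsilon^{-2}\log(N/\delta)$. In both cases,

$$\frac{8\lambda^2}{\epsilon^2}\le\frac8{\epsilon^2}+\frac{8B_0^3}{\epsilon^2T}.$$

The quantity $8B_0^3/\epsilon^2$ is at most (3) after enlarging $C$. □

### C.5 Proof of Theorem 5.3

**Lemma C.6.** *Suppose $P,Q$ have width at most $S$, $\bar d(P,Q)\ge16\epsilon$, and $1-\mathrm{BC}(\widetilde P,\widetilde Q)\le g\le1/2$. Then $n^\star\ge c\log(N/\delta)/g$ for $N\ge2$ and $\delta\le1/16$.*

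*Proof.* Take $d=\lfloor\log_2N\rfloor$ equally likely prompts and all $2^d$ assignments of $P$ or $Q$ to them. Round the learner's output at each prompt to the nearer of $P$ and $Q$. Each wrong decision contributes at least $8\epsilon/d$ to the risk. A successful learner therefore has an expected fraction of wrong decisions at most $1/8+1/16$.

A test between two equally likely laws has error at least $(1-\mathrm{TV})/2\ge\mathrm{BC}^2/4$. Applying this to assignments that differ at one prompt gives $\frac14(1-g/d)^{2n}\le3/16$. Hence $n=\Omega(d/g)$.

With a single prompt, the same reasoning gives $\frac14(1-g)^{2n}\le\delta$. Hence $n=\Omega(\log(1/\delta)/g)$. □

**Part (i).** Mix two different constant strings, giving the first weight $\frac12+8\epsilon$ under $P$ and $\frac12-8\epsilon$ under $Q$. These laws have width 2 and distance $16\epsilon$. By data processing, $\mathrm{BC}(\widetilde P,\widetilde Q)\ge\sqrt{1-256\epsilon^2}$. Apply Lemma C.6 with $g=256\epsilon^2$.

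**Part (ii).** Let $k=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$. Form $\lfloor T/k\rfloor$ independent blocks of length $k$, and pad with zeros. Each block is uniform on even strings under $P$ and on odd strings under $Q$. Both laws have width 2, and

$$\bar d(P,Q)\ge\lfloor T/k\rfloor/T\ge1/(2k)\ge16\epsilon .$$

The two corrupted laws of a block have Bhattacharyya coefficient $\sqrt{1-(1-2\alpha)^{2k}}$. Apply Lemma C.6 with $g=T(1-2\alpha)^{2k}$ if this is at most $1/2$. Otherwise part (i) already gives the bound.

**Part (iii).** Let $q$ be the largest prime with $(q|\Sigma|)^q\le S$. By Bertrand's postulate, $q=\Omega(\log S/\log\log S)$. Take the family of Lemma B.4 with $\ell=q$, index it by $\mathbb F_q$, and call it $(A_i^{(0)},f_i^{(0)})$.

*The recursion.* To sample $A_i^{(j+1)}$, draw a uniform offset $a\in\mathbb F_q$. Then concatenate independent samples from $A^{(j)}_{a+iv}$, one for each $v\in\mathbb F_q$. For a string with blocks $(y_v)_{v\in\mathbb F_q}$, define

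$$f_i^{(j+1)}(y):=\max_{a\in\mathbb F_q}\frac1q\sum_vf^{(j)}_{a+iv}(y_v).$$

We use $d=\lfloor c_1q\rfloor$ levels, where $c_1=\min\{1/2,(\epsilon'-\epsilon)/(2KN_1^2)\}$.

*The clean laws remain far apart.* By induction, each $f_i^{(j)}$ is 1-Lipschitz, is at most $K$, and has mean at least $\epsilon'$ under $A_i^{(j)}$.

Fix a string and $N_1$ distinct indices $i$, with maximizing offsets $a_i$. Lines with different slopes meet once. The values $a_i+iv$ are therefore distinct for all but at most $N_1^2$ choices of $v$. Starting from Lemma B.4(c), induction shows that the average of any $N_1$ distinct $f_i^{(j)}$ is at most $jKN_1^2/q$. At level $d$, this is at most $(\epsilon'-\epsilon)/2$.

*The corrupted laws approach each other.* Let $\eta_j=\max_{i,i'}\|\widetilde A_i^{(j)}-\widetilde A_{i'}^{(j)}\|_1$. Write $\widetilde A_i^{(j)}=\bar A+X_i$, where $\bar A$ is the average over $i$. Then $\|X_i\|_1\le\eta_j$ and

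$$\widetilde A_i^{(j+1)}=\mathbb E_a\bigotimes_v\big(\bar A+X_{a+iv}\big).$$

Every term with exactly one factor $X$ vanishes, because $a+iv$ is uniform. When $q\eta_j\le1$, this gives

$$\eta_{j+1}\le2\big((1+\eta_j)^q-1-q\eta_j\big)\le2q^2\eta_j^2 .$$

For large $q$, Lemma B.4(a) gives $2q^2\eta_0\le1/2$. Hence $\eta_d\le2^{-2^d}$.

*Width and length.* A sampler stores the $d$ offsets currently in use and the tokens of the current bottom-level block. Its width is at most $q^d|\Sigma|^q\le S$. Its output has length $q^{d+1}\le S/q\le T/q$.

Concatenate as many independent samples as fit into length $T$, and pad with a fixed token. Call the resulting law $P_i$. Let $f_i$ be the average of $f_i^{(d)}$ over these copies. The padding occupies at most a $1/q$ fraction, so $f_i$ is $(1-1/q)^{-1}$-Lipschitz.

If $\bar d(\widehat P,P_i)\le\epsilon$, then for large $q$,

$$\mathbb E_{\widehat P}f_i\ge\epsilon'-\frac\epsilon{1-1/q}>\frac{\epsilon'-\epsilon}2 .$$

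This cannot hold for $N_1$ indices. The corrupted laws $\widetilde P_i$ are pairwise within $T2^{-2^d}$. Applying Lemma B.3 to $4N_1$ of them gives

$$n^\star\ge\frac{2^{2^d}}{4T}.$$

Since $d=\Omega(\log S/\log\log S)$, part (iii) follows. □

### C.6 Proof of Corollary 5.4

A symmetric channel has linearly independent rows. In (i), $S\le(\log T)^{1/2-\zeta}$, so (3) gives $\log B=o(\log T)$. Theorems 5.2 and 5.3(i) give the stated rate.

For (ii), $n^\star$ is nondecreasing in $S$. It therefore suffices to consider the least integer $S$ with $\log_2S\ge C'\log\log T\cdot\log\log\log T$. For large $T$, this value is at most $T$. If $C'$ is large enough, then also $S^{c'/\log\log S}\ge(\log T)^3$. Theorem 5.3(iii) gives $n^\star\ge T^{\log T}$. □
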